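# The Price of Hiding a Video Repository: Tight Regret Exponents for Cooperative Online Learning with Hölder Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Video vendors that forward users to one another want to learn who serves each user best without disclosing their repositories. Sublinear regret forces a vendor to disclose its *envelope*, the best click probability it offers at each context. We determine the cost of disclosing nothing else. Fix the number of vendors, the dimension $d$ and $\alpha\le1$. Each vendor holds at most $K$ videos with $\alpha$-Hölder click probabilities on $[0,1]^d$. Let $\gamma=2\alpha/(2\alpha+d)$, and let $\tau=(K/T)^{\gamma/2}$ be the usual nonprivate regret per user after $T$ users. Suppose that repositories with equal envelopes must be $(\varepsilon,\delta)$-indistinguishable to the other vendors, with $\varepsilon\le1$ and $\delta=1/T$. We prove that the minimax regret per user is $\min\{1,(\tau/\varepsilon)^\gamma\}$ up to logarithmic factors. The exponent of the sample complexity thus becomes quadratic in $d$ instead of linear. For $\delta=0$ and fixed $K$, the answer is $\min\{1,(\tau/\varepsilon)^{\alpha/(\alpha+d)}\}$. The lower bounds hold even with a trusted mediator. For $\delta>0$, our protocol is also jointly differentially private for users and adapts to sparse arrivals.**

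***Index Terms*—Video recommendation, distributed online learning, contextual bandits, differential privacy, minimax regret.**

## I. Introduction

A video vendor that has nothing suitable for a user can forward that user to another vendor. Tekin and van der Schaar [2] modeled such systems as cooperative contextual bandits in which each learner's set of arms is private information. Zhou, Zhou, Wu and Jin [1] observed that feedback shared during cooperation can expose that set. They asked for a recommender that protects both the users and the vendors' repositories while keeping regret small.

There are two challenges. The first is to say what protecting a repository means. The vendor guarantee of [1] compares reward streams that differ in one entry, whereas one video can affect every entry. Yet a repository cannot be hidden entirely, because good routing reveals its *envelope*, the pointwise maximum of its click probabilities. We require that nothing more be revealed. This hides how many videos a vendor owns, whether two audiences are served by the same video, and every video that is never the best.

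The second challenge is that a vendor must learn its own envelope from clicks, and the bias of its estimate depends on the rest of the repository. Let $\tau$ be the nonprivate learning error. Hiding a bias of size $\tau$ in $N$ published values takes Gaussian noise of size $\tau\sqrt N/\varepsilon$. On the other hand, $N$ values describe a Hölder function only to accuracy $N^{-\alpha/d}$. The two errors balance at $(\tau/\varepsilon)^{2\alpha/(2\alpha+d)}$. Our main result is that no debiasing, interaction or secure computation improves on this balance by more than logarithmic factors.

For $\alpha$-Hölder rewards with $\alpha\le1$, and for $\varepsilon\le1$, this paper makes the following contributions.

- We find the minimax regret under repository privacy with $\delta=1/T$. It is tight in $T$, $K$ and $\varepsilon$ up to logarithms, for fixed dimension and a fixed number of vendors. For Lipschitz rewards, reaching per-user regret $\sigma\to0$ takes about $\sigma^{-(d+2)^2/2}$ users, against $\sigma^{-(d+2)}$ without privacy.
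- We attain this rate with a distributed protocol that is also jointly private for users. It handles arbitrary arrivals and adapts to their intrinsic dimension.
- For fixed $K$, we find the strictly worse minimax rate for $\delta=0$.
- For fixed $K\ge3$, we show that both lower bounds hold even if the only secret is the presence of one video that is never the best for anyone.

Section II reviews related work, and Section III gives background. Section IV formulates the problem. Section V presents the protocols, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Nonprivate Hölder contextual bandits have minimax regret $T^{1-\alpha/(2\alpha+d)}$, up to logarithms, for a fixed number of arms [3], [4]. Work on private contextual bandits has mainly protected one user's record, either jointly [6], [7], [10] or locally [8], [9]. Table I shows that protecting a repository costs more than local privacy for every user.

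The best exponent that Corollary 2 of [1] can give is $1-\alpha/(3\alpha+d)$. Our Theorem 5 rules out this exponent under repository privacy. This does not contradict the single-reward privacy statement of [1].

**TABLE I.** Minimax regret up to logarithms, for $\alpha=1$ and fixed $\varepsilon$, $K$ and number of vendors

| Protected object | Regret | $d=1$ |
|---|---|---|
| Nothing [3], [4] | $T^{1-1/(d+2)}$ | $T^{2/3}$ |
| Each user, locally [8], [9] | $T^{1-1/(2d+2)}$ | $T^{3/4}$ |
| Repository, $\delta=1/T$ (this paper) | $T^{1-2/(d+2)^2}$ | $T^{7/9}$ |
| Repository, $\delta=0$ (this paper) | $T^{1-1/((d+1)(d+2))}$ | $T^{5/6}$ |

Our requirement is a statistical version of the *functional privacy* of Feigenbaum *et al.* [11], under which an approximation reveals no more than the exact answer. Masking approximation error with noise also comes from that work. The requirement can be expressed in the Pufferfish framework [12].

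Our protocol combines count-based partitioning and level-dependent noise, as in [1], with successive elimination [3] and private counters [19], [20]. The lower bounds rest on the unavoidable bias in estimating a maximum [13]. They use moment matching [14], [15], quadratically spaced nodes as in [16], and arguments of fingerprinting [17] and packing [18] type. The new step is Lemma 7, which shows that privacy between *equal* envelopes forces a one-sided privacy inequality between *nearby* envelopes.

## III. Background

### A. Differential Privacy

**Definition 1** (Closeness [5]). Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for every event $O$.

Closeness survives post-processing, and its parameters add over independent components.

**Definition 2** (Joint privacy [6], [7]). A user's record consists of her context and her potential click on each video. A protocol is *$(\varepsilon,\delta)$-jointly private* if changing one record yields $(\varepsilon,\delta)$-close laws for the recommendations to all other users.

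### B. Online Learning

We use three published results.

**(F1)** [21] A sum of $n$ martingale differences, each with absolute value and conditional variance at most $K$, exceeds $\sqrt{2Kn\Lambda}+K\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$.

**(F2)** [22] Bernoulli bandits with $K\ge2$ arms have minimax regret $\Omega(\min\{T,\sqrt{KT}\})$.

**(F3)** [23, Theorem 1] For $K\ge2$ arms with rewards in $[0,1]$, and any $n$ and $u>0$, the anytime algorithm Exp3-IX has regret at most $4\sqrt{Kn\ln K}+(2\sqrt{Kn/\ln K}+1)u$ after $n$ rounds, with probability at least $1-2e^{-u}$.

## IV. Problem Formulation

### A. System Model

Let $M,K,T\ge2$, $d\ge1$ and $\alpha,\varepsilon\in(0,1]$ be public. Contexts lie in $[0,1]^d$, with the sup norm. A *video* is a function $u:[0,1]^d\to[0,1]$ satisfying
$$|u(x)-u(x')|\le\|x-x'\|^\alpha .$$
Each of $M$ vendors holds a *repository* $U_j$, a nonempty list of at most $K$ videos. Its *envelope* $v_j=\max_{u\in U_j}u$ satisfies the same Hölder condition. A vendor knows how many videos it holds, but the functions are accessible only through clicks.

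In slot $t$, a user with context $x_t$ arrives at some vendor, which serves or forwards her. The serving vendor shows one of its videos $u_t$ and observes an independent click $f_t\sim\mathrm{Bernoulli}(u_t(x_t))$. The other vendors see neither the video nor the click. Vendors may exchange arbitrary messages.

### B. Performance Metric

With $v^*=\max_jv_j$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(v^*(x_t)-u_t(x_t)\big).$$
We write
$$\gamma=\frac{2\alpha}{2\alpha+d},\qquad \gamma_0=\frac{\alpha}{\alpha+d},\qquad \tau=(K/T)^{\gamma/2}.$$

### C. Adversary Model and Design Goals

The *rivals* of vendor $j$ are all the other vendors, acting together. Their *view* is everything they observe. It necessarily shows which users $j$ served, since the rivals served all the others.

**Definition 3** (Repository privacy). A protocol is *$(\varepsilon,\delta)$-repository-private* if, for every $j$, every arrival sequence and all repositories of the rivals, any two repositories of $j$ with the same envelope give $(\varepsilon,\delta)$-close views.

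No further pair of repositories can be protected.

**Proposition 1.** *Suppose a family of protocols has worst-case regret $o(T)$, and two repositories have different envelopes. Then, for some arrivals and rival repositories, the total variation distance between the two views tends to one.*

*Proof.* Say the envelopes satisfy $v(x)<v'(x)$. Let every user have context $x$, and give each rival one constant video of value $(v(x)+v'(x))/2$. The expected fraction of users served by $j$ tends to zero under the first repository and to one under the second. Apply Markov's inequality. ∎

Our goal is the least possible regret under repository privacy for vendors and joint privacy for users.

## V. Private Distributed Online Learning Algorithm

### A. Algorithm Description

A *level-$l$ cell* is a cube of the dyadic partition of side $2^{-l}$. On such a cell, every video and envelope varies by at most $\rho_l=2^{-\alpha l}$. For $\delta\in(0,1)$, set
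$$\Lambda=3\ln\frac{4MKT}{\delta},\quad \Delta=\frac{2\Lambda^3}{\varepsilon},\quad \eta=\frac{\alpha\varepsilon}{70\Lambda^3},\quad n_\lambda=\Big\lceil\frac{8K\Lambda}{\rho_\lambda^2}+\frac{K\Delta}{\rho_\lambda}\Big\rceil .$$

Each vendor keeps its own partition into *active* cells, with a set $A(C)$ of candidate videos for each active cell $C$. Initially the whole space is active and all the vendor's videos are candidates. Vendors share feedback only by posting *quotes*, which are noisy envelope values for cells, on a public board.

**Tree-based counters.** For each cell $C$ and video $k$, a vendor counts the users served while $C$ is active and their clicks on $k$. It uses the binary mechanism [19], [20] with truncated Laplace noise [24]. Each dyadic time interval of each counter receives independent noise with density proportional to $e^{-\varepsilon|y|/(2\Lambda)}$ on $|y|\le3\Lambda^2/\varepsilon$. The reading after slot $t$ sums the noisy totals over the dyadic decomposition of $[1,t]$.

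A slot lies in at most $\Lambda/2$ intervals, and a decomposition uses at most $\Lambda/2$. Hence the readings $\hat n(C)$ and $\hat s(C,k)$ always have error at most $\Delta$.

**Phase 1: Routing.** For context $x$, let $S_0$ contain all vendors, and scan $l=0,1,\dots$ as follows. If some vendor in $S_l$ has not quoted the level-$l$ cell containing $x$, send the user to the first such vendor. Otherwise, let $S_{l+1}$ contain those vendors in $S_l$ whose quote is within $6\rho_l$ of the largest quote in $S_l$. The scan ends because the board is finite.

**Phase 2: Recommendation.** The serving vendor finds its active cell $C\ni x$, shows a uniformly random video from $A(C)$, and updates its counters.

**Phase 3: Partition and quote.** At the end of each slot, every active level-$\lambda$ cell $C$ with $\hat n(C)\ge2n_\lambda$ *retires*. Cells are processed in a fixed order. The vendor computes
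$$\hat u_k=\frac{|A(C)|\,\hat s(C,k)}{\hat n(C)},\qquad \mu(C)=\max_{k\in A(C)}\hat u_k .$$
The children of $C$ become active, with candidates $\{k\in A(C):\hat u_k\ge\mu(C)-6\rho_\lambda\}$.

The vendor then considers, for each $l\le\lambda$, the level-$l$ cell containing $C$. Suppose it has not yet quoted this cell and has posted $i-1$ level-$l$ quotes so far. If
$$\rho_\lambda\le\eta\rho_l/\sqrt i, \tag{1}$$
it posts the quote $\mu(C)+\mathcal N(0,\rho_l^2/(2\Lambda))$ for that cell.

### B. Algorithm Analysis

#### 1) Regret Bound

An arrival sequence has *dimension $d'\in[0,d]$ with constant $c_0\ge1$* if it meets at most $c_02^{d'l}$ level-$l$ cells for every $l$. Every sequence has dimension $d$ with constant $1$. The protocol uses neither $d'$ nor $c_0$. Put $\gamma'=2\alpha/(2\alpha+d')$ and $\tau'=(MK/T)^{\gamma'/2}$.

**Theorem 1.** *On every such sequence,*
$$R(T)=O\big(\Lambda^4\,T\,(\tau'/\varepsilon)^{\gamma'}\big),$$
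*where the constant depends only on $\alpha$ and $c_0$.*

Since $n_\lambda\ge\Delta+1$, a level-$\lambda$ cell serves at most $3n_\lambda$ users, and at least $n_\lambda$ if it retires.

**Lemma 1.** *Fix a vendor with envelope $v$, and let the contexts it serves depend arbitrarily on the past. With probability at least $1-\delta/(32MT)$, the following holds for each of its retired cells $C$, of level $\lambda$, and each $x\in C$:*

- $|\mu(C)-v(x)|\le3\rho_\lambda$;
- *every video $u$ passed to the children has $u(x)\ge v(x)-12\rho_\lambda$.*

*Proof.* For $k\in A(C)$, the variables $|A(C)|f_t\mathbf 1\{k\text{ is shown}\}-u_k(x_t)$, over successive users in $C$, satisfy the hypotheses of (F1). Index cells by their first visit and take a union bound over cells, videos and sample sizes. The failure probability is at most $2KT^2e^{-\Lambda}\le\delta/(32MT)$.

Outside this event, at retirement the exact-count version of $\hat u_k$ is within $\rho_\lambda$ of the average of $u_k(x_t)$ over the users in $C$. That version is at most $K$, so counter noise changes it by at most $2K\Delta/\hat n(C)\le\rho_\lambda$. Hence $|\hat u_k-u_k(x)|\le3\rho_\lambda$ on $C$.

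Suppose inductively that $A(C)$ contains a best video for each $x\in C$. Then $|\mu(C)-v(x)|\le3\rho_\lambda$, and that video is passed on, which continues the induction. Every video passed on satisfies $u_k(x)\ge\mu(C)-9\rho_\lambda\ge v(x)-12\rho_\lambda$. ∎

The network posts at most $T$ quotes, because each quoted cell has retired. So, with probability at least $1-1/T$, Lemma 1 holds for all vendors and each level-$l$ quote has noise at most $\rho_l$. Call this the *good event*. On it, each level-$l$ quote is within $3\eta\rho_l+2\rho_l\le3\rho_l$ of the vendor's envelope throughout the quoted cell.

**Lemma 2.** *On the good event, if vendor $j$ serves context $x$ in a level-$\lambda$ cell, then*
$$v^*(x)-v_j(x)\le48(\sqrt{c_0}\,\rho_\lambda/\eta)^{\gamma'}.$$

*Proof.* The scan never discards a best vendor for $x$. Therefore every member of $S_{l+1}$ is within $12\rho_l$ of $v^*(x)$.

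The claim is trivial for $\lambda=0$. Otherwise put $B=(\sqrt{c_0}\rho_{\lambda-1}/\eta)^{\gamma'}$. It suffices to bound the gap by $24B$, so assume $B\le1$. Let $l$ be the largest level with $\rho_l\ge B$. Then $l\le\lambda-1$ and $\rho_l<2B$.

Consider the moment when the parent of the serving cell retired, and take $l'\le l$. If its level-$l'$ ancestor was still unquoted, the index in (1) satisfied $i\le c_02^{d'l'}$. Thus
$$\eta\rho_{l'}/\sqrt i\ge\eta\rho_{l'}^{1/\gamma'}/\sqrt{c_0}\ge\rho_{\lambda-1},$$
and that ancestor was quoted. The scan therefore chose $j$ at a level above $l$, so $j\in S_{l+1}$. ∎

**Lemma 3.** *Let $\lambda_t$ be the level of the cell serving user $t$. For $0<g\le1$,*
$$\sum_t\min\{1,(\rho_{\lambda_t}/\eta)^g\}=O\big(\Lambda T(\tau'/\eta)^g\big).$$

*Proof.* We may assume $\tau'<\eta$. At most $3Mc_02^{d'\lambda}n_\lambda$ users are served at level $\lambda$. Since $\Delta\eta\le1$, we have $n_\lambda\le10K\Lambda/(\rho_\lambda\min\{\rho_\lambda,\eta\})$. Also $MK=T\tau'^{\,2/\gamma'}$ and $2/\gamma'=2+d'/\alpha$.

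Levels with $\rho_\lambda>\eta$ therefore serve $O(\Lambda T(\tau'/\eta)^{2/\gamma'})$ users in total. A level with $\tau'<\rho_\lambda\le\eta$ contributes $O(\Lambda T(\tau'/\rho_\lambda)^{2/\gamma'}(\rho_\lambda/\eta)^g)$, and this geometric series sums to $O(\Lambda T(\tau'/\eta)^g)$. Each remaining user contributes at most $(\tau'/\eta)^g$. ∎

*Proof of Theorem 1.* On the good event, the choice of video within the serving vendor loses at most $24\rho_{\lambda_t}$, by Lemma 1. Add the routing loss of Lemma 2 and apply Lemma 3 with $g=\gamma'$. The complementary event contributes at most $1$. ∎

#### 2) Differential Privacy

**Theorem 2.** *The protocol is $(\varepsilon,\delta)$-jointly private for users, even if the board is published.*

*Proof.* Change the record of user $t$. Fix all randomness except the counter noise of intervals containing $t$. This fixes the state before slot $t$, and the two records together touch at most four counters. Fix the remaining noise of all other counters as well.

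At most $2\Lambda$ noise variables remain. The board and all other recommendations depend on the record only through these variables, each shifted by the user's increment. A shift by one changes the noise density by a factor of at most $e^{\varepsilon/(2\Lambda)}$, except on an end interval of mass at most $e^{-\Lambda}$. Composition gives $(\varepsilon,2\Lambda e^{-\Lambda})$-closeness, and $2\Lambda e^{-\Lambda}\le\delta$. ∎

**Theorem 3.** *The protocol is $(\varepsilon,\delta)$-repository-private. This remains true if the rivals choose contexts, routing and their own quotes adaptively.*

*Proof.* Take two repositories of $j$ with envelope $v$. Let $x_C$ be the center of $C$. When forming quotes, replace $\mu(C)$ by its projection onto $[v(x_C)-3\rho_\lambda,\,v(x_C)+3\rho_\lambda]$. By Lemma 1, this changes each view by at most $\delta/8$ in total variation.

Fix the counter noise of $j$ and the uniform variables generating its video choices and clicks. Retirement times depend only on the served contexts and the counter noise. Given the same past view, both repositories therefore quote the same cells at the same times.

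By (1), the two means of the $i$-th level-$l$ quote differ by $m$ standard deviations, where $m^2\le72\Lambda\eta^2/i$. A retired cell has $\rho_\lambda^{-2}\le T$, so there are at most $\Lambda/\alpha$ quoted levels. Hence, on every path,
$$\sum_{\text{quotes}}\frac1i\le\frac{\Lambda^2}{\alpha}, \tag{2}$$
and $\sum m^2\le V:=\varepsilon^2/(8\Lambda)$.

The log-likelihood ratio is $\sum(mZ+m^2/2)$, with each $m$ predictable and each $Z$ a fresh standard Gaussian. The exponential supermartingale shows that it exceeds $\varepsilon$ with probability at most $e^{-\varepsilon^2/(8V)}\le\delta/2$. Undoing the projection adds at most $(1+e)\delta/8\le\delta/2$. ∎

### C. Pure Repository Privacy

**Theorem 4.** *For fixed $d$ and $\alpha$, there is an $(\varepsilon,0)$-repository-private protocol that satisfies, on every arrival sequence,*
$$R(T)=O\Big(T\ln^4(MKT)\,\big((MK/T)^{\gamma/2}/\varepsilon\big)^{\gamma_0}\Big).$$

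*Proof.* Define $\Lambda$ and $\eta$ using $\delta=1$, and make three changes.

- Use exact counts, and retire a cell after $n_\lambda=\lceil K\Lambda/\rho_\lambda^2\rceil$ users.
- In each cell, run a fresh copy of Exp3-IX on all the vendor's videos. Let $\mu(C)$ be the fraction of its users who clicked.
- Replace $\sqrt i$ by $i$ in (1), and use Laplace noise of scale $\rho_l/\Lambda$.

Fix the contexts served in a retiring cell, and let $u\ge1$. By Azuma's inequality, $\mu(C)\le v(x_C)+2u\rho_\lambda$ except with probability $e^{-u}$. Likewise, the potential clicks on the best video for $x_C$ average at least $v(x_C)-2u\rho_\lambda$, except with probability $e^{-u}$. By (F3), $\mu(C)$ falls more than $8u\rho_\lambda$ below that average with probability at most $2e^{-u}$. Thus $X_C=|\mu(C)-v(x_C)|$ satisfies
$$\mathbb P(X_C>10u\rho_\lambda)\le4e^{-u}.$$
Integration gives $\mathbb Ee^{X_C/(20\rho_\lambda)}\le5$. By Jensen's inequality,
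$$\mathbb Ee^{cX_C}\le e^{33c\rho_\lambda}\qquad\text{for }0\le c\rho_\lambda\le1/20. \tag{3}$$

*Privacy.* Give the rivals all contexts, and fix a view. It determines the contexts served by $j$ and the schedule of quotes. The density of the view depends on $U_j$ only through the expected product of the Laplace densities of its quotes. In this expectation, the variables $\mu(C)$ are independent.

Replacing each $\mu(C)$ by $v(x_C)$ changes the logarithm of the product by at most $\sum_Cc_CX_C$, where $c_C$ sums $\Lambda/\rho_l$ over the quotes based on $C$. By (2), $\sum_Cc_C\rho_{\lambda(C)}\le\varepsilon/70$. Inequality (3), and Jensen's inequality for the lower bound, put the density within a factor $e^{\pm\varepsilon/2}$ of one that depends only on $v$.

*Regret.* The contexts served in a cell do not depend on its own clicks, so the tail bound applies. Taking $u=\Lambda$ shows that, with probability at least $1-1/T$, every level-$l$ quote has error at most $3\rho_l$. The proof of Lemma 2, with $i\le2^{dl}$, now bounds the routing loss by $48(\rho_\lambda/\eta)^{\gamma_0}$.

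By (F3) and the Hölder condition, the expected loss from video choices in a cell is $O(\rho_\lambda n_\lambda)$. Charge the loss of each nonroot cell to the users of its retired parent. The total, including the roots, is $O(2^d\,\mathbb E\sum_t\rho_{\lambda_t})$. Apply Lemma 3 with $d'=d$ and $g=\gamma_0$. ∎

## VI. Lower Bounds

**Theorem 5.** *Fix $d$ and $\alpha$. There are $c,C>0$ such that every $(\varepsilon,\delta)$-repository-private protocol satisfies the following, for independent uniform contexts and some repositories.*

*(a) If $\delta\le1/T$, then $R(T)\ge cT(\ln T)^{-C}\min\{1,(\tau/\varepsilon)^\gamma\}$.*

*(b) If $\delta=0$, then $R(T)\ge cT(\ln T)^{-C}\min\{1,(T^{-\gamma/2}/\varepsilon)^{\gamma_0}\}$.*

The proof uses privacy only for the bits $a_t=\mathbf 1\{\text{vendor 2 serves user }t\}$. It therefore also covers a trusted mediator that sees all contexts and clicks.

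### A. Hard Instances

Constants in this section depend only on $d$ and $\alpha$. For (b) we use repositories of at most two videos, so we set $K=2$ in that case. Let $L$ be the least even integer that is at least $5\log_2T$.

If $T$ is bounded or $\tau^{1-\gamma}>L^{-8}$, the theorem follows from (F2), with constant videos at vendor 2 and zero videos elsewhere. So assume that $T$ is large and
$$\tau^\gamma\ge L^8\tau. \tag{4}$$
Increasing $\varepsilon$ weakens privacy, so we may also assume $\varepsilon\ge\tau\ge T^{-1/2}$. Set
$$Q=100\cdot2^d,\qquad \Gamma=\lceil14e^{2Q}\rceil,\qquad W=\Gamma L^2,\qquad D=\tau/L^4 .$$

**Coarse grid.** Let $1/r=\lceil(\varepsilon/\tau)^{\gamma/\alpha}\rceil$ for (a), and $1/r=\lceil(\varepsilon/\tau)^{\gamma_0/\alpha}\rceil$ for (b). In both cases, (4) gives $r^\alpha\gtrsim L^8\tau$. Split the space into $N=r^{-d}$ cubes with centers $o_i$, and define
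$$\psi_i(x)=(1-2\|x-o_i\|/r)_+,\qquad g_\theta=\sum_i\theta_i\psi_i,\qquad \Theta=\frac{r^\alpha}{12d}.$$
If $\|\theta\|_\infty\le\Theta$, then
$$|g_\theta(x)-g_\theta(x')|\le2\Theta\min\{1,\|x-x'\|/r\}\le\|x-x'\|^\alpha/(6d).$$

**Fine grid.** Let $1/h=\lceil\tau^{-1/\alpha}\rceil$. The *nodes* are the points $z\in(h\mathbb Z)^d\cap[0,1]^d$, and there are at most $3^dT$ of them. The functions $\phi_z(x)=\prod_{k=1}^d(1-|x_k-z_k|/h)_+$ sum to one. Write
$$Iw=\sum_zw_z\phi_z,\qquad w^\theta_z=\tfrac12+g_\theta(z).$$
Color each node by the parities of the coordinates of $z/h$. Within each of the $2^d$ colors, the sets $\{\phi_z>0\}$ are disjoint.

**Lemma 4.** *If $\|\theta\|_\infty\le\Theta$ and $\|w-w^\theta\|_\infty\le(W+1)D$, then $Iw$ is a video with values in $[1/4,3/4]$. Also $|Iw^\theta-\frac12-g_\theta|\le\tau$.*

*Proof.* For large $T$, $(W+1)D\le h^\alpha/(12d)$. This gives the range, and it gives $|w_z-w_{z'}|\le\|z-z'\|^\alpha/(3d)$. Thus $Iw$ is $h^{\alpha-1}$-Lipschitz, which proves the Hölder condition for $\|x-x'\|\le h$.

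The value $Iw(x)$ is an average over nodes within $h$ of $x$. For $\|x-x'\|>h$, the difference is therefore at most $(3\|x-x'\|)^\alpha/(3d)$. The same averaging proves the last claim. ∎

Call an arrival sequence *balanced* if:

- each set $\{\phi_z>0\}$ contains at most $n=2^dLK/\tau^2$ users;
- each coarse cube contains at most $2T/N$ users;
- $\sum_t\sum_i\psi_i(x_t)\ge T/(2d+2)$.

For uniform contexts, the respective expectations are at most $2^dK/\tau^2$, exactly $T/N\gtrsim L^{16}$, and exactly $T/(d+1)$. By Chernoff and union bounds, the sequence is balanced with probability at least $1/2$. Regret is nonnegative, and our priors on $\theta$ will not depend on the sequence. We may therefore fix a balanced sequence.

Every vendor except vendor 2 holds the single video $1/2$. Let $P_\theta$ be the law of $(a_t)$ when vendor 2 holds the single video $Iw^\theta$.

### B. Moment Matching

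**Lemma 5.** *There are laws $\nu_0,\nu_1$ on the integers in $[0,W]$ such that:*

*(i) $\nu_0(0)=0$ and $\kappa:=\nu_1(0)\ge1-e^{-2Q}$;*

*(ii) their moments of order less than $L$ agree;*

*(iii) if $F(\xi)=\prod_t(1+\xi y_t)$ with $\|y\|_2\le1/(100W)$, then $\mathbb E_{\nu_0}F\le(1+8W2^{-L})\,\mathbb E_{\nu_1}F$.*

*Proof.* Let $p_j=1+\Gamma(j-1)^2$ for $1\le j\le L$. Lagrange interpolation gives $F(0)=\sum_jc_jF(p_j)$ for polynomials of degree less than $L$, where $c_j=\prod_{i\ne j}p_i/(p_i-p_j)$ has sign $(-1)^{j-1}$.

For $1\le k\le q:=L-1$,
$$\prod_{1\le i\le q,\ i\ne k}\frac{i^2}{|i^2-k^2|}=\frac{2(q!)^2}{(q-k)!\,(q+k)!}\in[2\cdot4^{-q},\,2].$$
Since $\prod_{i\ge1}(1+i^{-2})<4$, it follows that
$$\frac{2\cdot4^{-q}}{\Gamma k^2}\le|c_{k+1}|\le\frac8{\Gamma k^2}.$$
Put $1/\kappa=1+\sum_{j\text{ even}}|c_j|=\sum_{j\text{ odd}}c_j$, which is at most $1+14/\Gamma$. Let $\nu_0$ give mass $\kappa c_j$ to $p_j$ for odd $j$. Let $\nu_1$ give mass $\kappa$ to $0$ and mass $\kappa|c_j|$ to $p_j$ for even $j$. This proves (i) and (ii). Moreover, $\nu_1$ gives each of $0$ and $p_L$ mass at least $4^{-L}/W$.

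For (iii), since $L$ is even, the interpolation remainder formula gives some $\xi\in[0,p_L]$ with
$$\mathbb E_{\nu_1}F-\mathbb E_{\nu_0}F=\kappa\,\frac{F^{(L)}(\xi)}{L!}\prod_jp_j. \tag{5}$$
Let $\tilde y_t=y_t/(1+\xi y_t)$, $S=\sum_t\tilde y_t$ and $H=1/(50W)\ge\|\tilde y\|_2$. Define $G$ by
$$F(\xi+s)/F(\xi)=\prod_t(1+s\tilde y_t)=e^{sS}G(s).$$
For complex $u$ we have $|1+u|^2\le e^{2\operatorname{Re}u+|u|^2}$, so $|G(s)|\le e^{|s|^2H^2/2}$. The Taylor coefficients of $G$ satisfy $G_0=1$, $G_1=0$ and, by Cauchy's estimate, $|G_i|\le\sqrt e\,H^i$. Now
$$\frac{F^{(L)}(\xi)}{F(\xi)}=\sum_{i=0}^L\frac{L!}{(L-i)!}S^{L-i}G_i .$$
If $|S|\ge2LH$, this is at least $S^L(1-\sqrt e/2)\ge0$. Otherwise its absolute value is at most $4(2LH)^L$. In both cases, (5) gives
$$\mathbb E_{\nu_0}F-\mathbb E_{\nu_1}F\le4(2eHW)^LF(\xi)\le4\cdot9^{-L}F(\xi).$$
On $[0,W]$, $F(x)$ lies between $\frac12e^{x\sum y_t}$ and $e^{x\sum y_t}$. Hence
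$$F(\xi)\le2\max\{F(0),F(p_L)\}\le2W4^L\,\mathbb E_{\nu_1}F,$$
which proves (iii). ∎

### C. From Equal Envelopes to Nearby Envelopes

Let $\varsigma=+1$ if $K<W$, and $\varsigma=-1$ otherwise. Fix an event $O$ determined by $(a_t)$. Let $\Phi(w)$ be its probability when vendor 2 holds the single video $Iw$.

**Lemma 6.** *Let $\|\theta\|_\infty\le\Theta$ and $\|w-w^\theta\|_\infty\le D$. Let $Z$ be a set of nodes of one color, and let $D_z\in[0,D]$. Form $w^+$ by adding $\varsigma D_z$ to $w_z$ with probability $\kappa$, independently for $z\in Z$. Then*
$$\Phi(w)\le e^{3\varepsilon}\,\mathbb E\Phi(w^+)+\beta_0, \tag{6}$$
*where $\beta_0=O(1/T)$ in case (a) and $\beta_0=0$ in case (b).*

*Proof.* For $b\in\{0,1\}$, draw $\xi_z\sim\nu_b$ independently for $z\in Z$. We will build a repository with envelope
$$Iw+\varsigma\sum_{z\in Z:\,\xi_z=0}D_z\phi_z. \tag{7}$$
Let $\Pi_b$ be the probability of $O$, averaged over this repository. For $b=0$, the envelope is always $Iw$. For $b=1$, it is distributed as $Iw^+$. Repository privacy therefore gives
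$$\Phi(w)\le e^\varepsilon\Pi_0+\delta,\qquad \Pi_1\le e^\varepsilon\,\mathbb E\Phi(w^+)+\delta. \tag{8}$$
It remains to compare $\Pi_0$ and $\Pi_1$. Fix the protocol's internal randomness, so that the clicks determine the entire run. All videos below are valid by Lemma 4.

*Case 1: $K<W$.* Use the two videos
$$Iw\qquad\text{and}\qquad Iw+\sum_{z\in Z}(1-\xi_z)D_z\phi_z .$$
Their envelope is (7). The probability of a given click sequence, divided by its probability when all $\xi_z=0$, equals $\prod_zF_z(\xi_z)$. Here $F_z(\xi)=\prod_t(1+\xi y_t)$ has one factor for each showing of the second video in $\{\phi_z>0\}$, and $|y_t|\le4D$.

We have $W\|y\|_2\le4WD\sqrt n=O(L^{-1/2})$, so Lemma 5(iii) applies to every node and every click sequence. Hence
$$\Pi_0\le(1+8W2^{-L})^{|Z|}\,\Pi_1\le e^{1/T}\Pi_1\le e^\varepsilon\Pi_1 .$$
This comparison has no additive error, and case (b) always falls here.

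*Case 2: $K\ge W$.* Choose independent uniform subsets $S_z\subseteq\{1,\dots,K\}$ of sizes $\xi_z$. Let video $k$ be
$$Iw-\sum_{z\in Z:\ k\notin S_z}D_z\phi_z .$$
The envelope is again (7). We switch the nodes from $\nu_0$ to $\nu_1$ one at a time. Fix $z$ and all the other sets, and take expectations under the run with $S_z=\emptyset$.

The likelihood ratio for a set $S_z$ is
$$\prod_{k\in S_z}\ell_k=\sum_{J\subseteq S_z}\prod_{k\in J}(\ell_k-1).$$
Here $\ell_k$ starts at $1$. Whenever video $k$ is shown in $\{\phi_z>0\}$, it is multiplied by $1+y$, where $y$ has conditional mean zero and $|y|\le4D\le1/2$.

Given $\xi_z$, the probability that $J\subseteq S_z$ is a polynomial of degree $|J|$ in $\xi_z$, and it is at most $(W/K)^{|J|}$. Terms with $|J|<L$ therefore cancel between the two priors. The $L_1$ distance between the two laws of the run is at most
$$\sum_{|J|\ge L}\Big(\frac WK\Big)^{|J|}\mathbb E\prod_{k\in J}|\ell_k-1|\ \le\ 2^{-L}\,\mathbb E\prod_{k=1}^K\Big(1+\frac{2W}K\chi(\ell_k)\Big), \tag{9}$$
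where $\chi(x)=\sqrt{\omega^2+(x-1)^2}$ and $\omega=1/(2W)$.

Using $x^2\le2+2(x-1)^2$, we get $x^2\chi''(x)\le4/\omega$. By Taylor's theorem, one update increases $\chi(\ell_k)$ in conditional expectation by at most $8(4D)^2/\omega=256WD^2$.

The product on the right of (9) starts below $e$. There are at most $n$ updates, each to a single factor. Its final expectation is therefore at most $\exp(1+512W^2D^2n/K)\le8$, since $W^2D^2n/K=O(L^{-3})$. Summing over nodes gives
$$\Pi_0\le\Pi_1+8|Z|2^{-L}\le\Pi_1+1/T.$$

In both cases, (8) now yields (6). ∎

**Lemma 7.** *Let $\theta,\theta'\in[-\Theta,\Theta]^N$ satisfy $0\le\varsigma(\theta_i'-\theta_i)\le D$ for all $i$. Then, for every event $O$,*
$$P_\theta(O)\le T^\varepsilon P_{\theta'}(O)+\beta,$$
*where $\beta=T^{-3/4}$ in case (a) and $\beta=0$ in case (b).*

*Proof.* We move the coordinates of $w^\theta$ to those of $w^{\theta'}$, one color at a time, with $D_z=|w_z^{\theta'}-w_z^\theta|$. For a given color, apply Lemma 6 repeatedly to the nodes that have not yet moved. Let $J$ be the number of rounds until all have moved.

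Then $\mathbb P(J>i)\le3^dTe^{-2Qi}$, so $\mathbb Ee^{QJ}\le2e^Q3^dT\le T^2$. Unroll (6) up to round $\min\{J,i\}$ and let $i\to\infty$. Dominated convergence and Jensen's inequality give
$$\Phi(w_{\rm start})\le\mathbb E[e^{3\varepsilon J}]\,\Phi(w_{\rm end})+\beta_0\,\mathbb Ee^{3J}\le T^{6\varepsilon/Q}\Phi(w_{\rm end})+\beta_0T^{6/Q}.$$
After $2^d$ colors, the factor is at most $T^{0.06\varepsilon}$ and the additive term is at most $2^dT^{0.06}\beta_0\le\beta$. ∎

### D. Proof of Theorem 5

Let $Y_i=\sum_ta_t\psi_i(x_t)$. Then $\|Y\|_1\le T$ and $\|Y\|_2^2\le4T^2/N$. The loss in slot $t$ is $y_+-a_ty$ with $y=Iw^\theta(x_t)-\frac12$, and this is 1-Lipschitz in $y$. By Lemma 4, the regret on instance $\theta$ is at least
$$\sum_i(\theta_i)_+\sum_t\psi_i(x_t)-\mathbb E_{P_\theta}\langle\theta,Y\rangle-\tau T. \tag{10}$$
We show that, on average over $\theta$, the second term is much smaller than the first.

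*Part (a).* Here $\tau\sqrt N/\varepsilon\asymp r^\alpha$. Put
$$b=D/2,\qquad m=\lfloor N/(\varepsilon^2L^6)\rfloor,\qquad \sigma=b\sqrt m .$$
By (4), $m\ge1$ and $\sigma\asymp r^\alpha L^{-7}\gtrsim L\tau$. Let $\theta=b\sum_{k=1}^ms^{(k)}$ for independent uniform sign vectors $s^{(k)}\in\{\pm1\}^N$. If $\|\theta\|_\infty>\Theta$, use the instance with parameter zero instead.

Write $s=s^{(m)}$ and $\theta^-=\theta-bs$. By Hoeffding's inequality, $\|\theta^-\|_\infty\le\sigma L\le\Theta-b$ except with probability $T^{-2}$. Fix such a $\theta^-$. Let $P$ be the joint law of $s$ and the routing bits. Let $P'$ be their joint law when the parameter is instead $\theta^-+\varsigma b\mathbf 1$.

Averaging Lemma 7 over $s$ gives $P(O)\le T^\varepsilon P'(O)+\beta$ for all events $O$. The total variation distance between $P$ and $P'$ is therefore at most $1-T^{-\varepsilon}+\beta\le\varepsilon L+\beta$.

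Under $P'$, the signs $s$ are independent of $Y$. So $X=\langle s,Y\rangle$ has mean zero, and for $u=LT/\sqrt N$,
$$P'(|X|>u)\le2e^{-L^2/8}\le T^{-3}.$$
It follows that $P(|X|>u)\le2\beta$. Since $|X|\le T$ and $\beta\le\tau\lesssim\varepsilon/\sqrt N$,
$$\mathbb E_PX\le2u(\varepsilon L+\beta)+3\beta T=O(\varepsilon L^2T/\sqrt N).$$
The exceptional values of $\theta^-$ add at most $1/T$. The routing depends on the sign vectors only through their sum, so by symmetry
$$\mathbb E\langle\theta,Y\rangle=bm\,\mathbb EX=O(\sigma T/L).$$

On the other hand, the second and fourth moments of a sum of signs give $\mathbb E(\theta_i)_+\ge\sigma/(2\sqrt3)\ge\sigma/4$. Now average (10). The replaced instances cost at most $1$, because $bm=O(\sqrt T)$. The average regret is at least
$$\frac{\sigma T}{8(d+1)}-O(\sigma T/L)-\tau T-1\ \gtrsim\ \sigma T\ \asymp\ TL^{-7}(\tau/\varepsilon)^\gamma .$$

*Part (b).* Here $\varsigma=1$ and $\tau N/\varepsilon\asymp r^\alpha$. Put $\sigma=DN/(\varepsilon L^2)\asymp r^\alpha L^{-6}$, so that $L^2\tau\lesssim\sigma\le\Theta$. Let $\theta=\sigma s$ for a uniform sign vector $s$.

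We can move from $\theta$ to $\sigma\mathbf 1$ in $\lceil2\sigma/D\rceil\le3N/(\varepsilon L^2)$ applications of Lemma 7. Since $\beta=0$, this gives $P_\theta\le e^{3N/L}P_{\sigma\mathbf 1}$ for every $s$. For $X=\langle s,Y\rangle$ and $q>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{q\mathbb EX}\le\mathbb Ee^{qX}\le\exp\big(3N/L+2q^2T^2/N\big).$$
Optimizing over $q$ gives $\mathbb EX\le5T/\sqrt L$. By (10), the average regret is at least
$$\frac{\sigma T}{4(d+1)}-\frac{5\sigma T}{\sqrt L}-\tau T\ \gtrsim\ TL^{-6}(\tau/\varepsilon)^{\gamma_0}.\qquad∎$$

Theorems 1–5 together determine the minimax regret.

**Corollary 1.** *Fix $M$, $d$ and $\alpha$. Up to logarithmic factors:*

- *For $\delta=1/T$, the minimax regret under repository privacy is $T\min\{1,(K/T)^{\gamma^2/2}\varepsilon^{-\gamma}\}$, with or without $(\varepsilon,\delta)$-joint privacy for users.*
- *For $\delta=0$ and fixed $K$, the minimax regret under repository privacy is $T\min\{1,T^{-\gamma\gamma_0/2}\varepsilon^{-\gamma_0}\}$.*

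A much weaker requirement has the same cost.

**Corollary 2.** *Fix $K\ge3$. Theorem 5 remains true, with constants also depending on $K$, if closeness is required only when one repository arises from the other by inserting, at any position, one video lying strictly below the envelope everywhere.*

*Proof.* The law of a finite run is continuous in the click probabilities. Closeness therefore extends to inserting a video with values in $[1/4,3/4]$ that lies weakly below the envelope.

Run the proof with two videos, as for $K=2$. Privacy is used only in (8), to compare a list $(u,u')$ with the list $(v)$, where $v=\max\{u,u'\}$. These are joined by the chain
$$(u,u'),\quad(u,u',v),\quad(u,v),\quad(v).$$
Thus $3\varepsilon$ becomes $7\varepsilon$ in (6), and $0.06$ becomes $0.14$ in the proof of Lemma 7. The statement of that lemma is unchanged. ∎

## VII. Conclusion

A vendor that cooperates with sublinear regret must reveal its envelope, and it can hide everything else. For Hölder rewards and $\delta=1/T$, doing so raises the per-user regret from $\tau$ to $(\tau/\varepsilon)^{2\alpha/(2\alpha+d)}$, up to logarithms and capped at one. The routing decisions alone force this loss, and joint privacy for users adds nothing to its exponent.

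The optimal dependence on the number of vendors remains open, as does the dependence on $K$ when $\delta=0$. Our guarantees do not cover a rival that poses as a user and watches the videos, or an observer of a user's own recommendation.
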